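# Level-triggered Sampling Is Exactly Minimax for Cooperative Sequential Sensing in Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize jointly the sampling times, the messages and the fusion rule of a sequential test in a network of $K$ secondary users with no common clock. The error constraints must hold for every order in which the messages may arrive. The delay is the Kullback–Leibler information consumed before the decision, in the worst case over the speeds of the users. For open-ended tests with Brownian observations we solve this problem exactly. For every $K$, $n$ and false alarm level, one-bit uniform level-triggered sampling with a counting fusion center is optimal among all schemes that use at most $n$ messages of any length. For two-sided tests with error probabilities $e^{-\ell}$ and $m\gg\sqrt{\ell}$ messages on average, the minimum delay is
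$$\ell+(K-1)\log\big[m(e^{\ell/m}-1)\big]-\log (K-1)!+o(1).$$
The same scheme attains this value, and is optimal up to a constant in discrete time. In particular, asynchrony costs $(K-1)\log\ell+O(1)$ over the centralized test even with unlimited communication.

## I. Introduction

In cooperative spectrum sensing, $K$ secondary users (SUs) monitor a band and report to a fusion center (FC), which must decide whether a primary user is active. An FC with immediate access to all observations would run the sequential probability ratio test (SPRT) [1]. This test needs about $\ell=|\log\alpha|$ nats of information to reach error probability $\alpha$. In practice the reporting links are slow and the SUs are hard to synchronize.

Level-triggered sampling addresses both difficulties. Each SU sends one bit when its log-likelihood ratio (LLR) has moved by a fixed amount [2]. Fellouris and Moustakides [3] proved that in continuous time the resulting delay is within a constant of that of the SPRT. Yilmaz, Moustakides and Wang [4] treated discrete time by quantizing the overshoots, and Yilmaz and Wang [5] by encoding them in time. First-order optimal schemes appear in [6]. An exactly optimal test is known under full feedback and restricted local memory [7].

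Two questions remain. First, a comparison with the SPRT does not tell us whether level-triggered sampling is the best use of a given number of messages. The joint optimization over sampler, stopping time and decision is raised in [3, Sec. II] and [4, Sec. III], and set aside in both as too difficult. Second, these analyses let the SUs transmit at different times but assume that each message arrives at once. Without that assumption, the order of arrival can bias the test.

In this paper we answer both questions in a minimax formulation for fully asynchronous networks. The SUs have full memory and receive no feedback. We show that uniform level-triggered sampling solves the joint optimization, exactly for open-ended tests and up to a vanishing term for two-sided tests. The problem with known clock speeds and instantaneous links is a different one, and we do not solve it.

The closest earlier work is by Fellouris and Tartakovsky [8], who consider an unknown subset of affected sensors. They use upward-only level-triggered sampling, and bound the false alarm probability through the Erlang law of a sum of running maxima. This is Fisher's combination rule [9]. They prove first-order optimality. Our scheme is essentially theirs, and our contribution is the matching converse over all schemes.

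Halting a node when it is about to report is a standard device in distributed computing [10], [11]. Our converse combines it with a comparison between a prophet and a gambler, in the spirit of [12]. Related problems of merging evidence, without a message budget, are studied in [13], [14].

Section II formulates the problem and Section III describes the scheme. Section IV states the optimality results, Section V gives numerical values, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation and Background

### A. Observations

SU $k$ has its own local time $s\ge0$. Let $\{\mathcal F^k_s\}$ be the right-continuous filtration generated by its observations and any private randomization, and let $L^k_s$ be its LLR of $\mathsf H_1$ against $\mathsf H_0$. The SUs are independent under both hypotheses. We consider two models.

- **Continuous model.** $L^k_s=\pm s+\sqrt2\,w^k_s$, where $w^k$ is a standard Brownian motion and the sign is positive under $\mathsf H_1$. This is a known signal in white noise, with local time measured in nats. We set $\phi=0$.
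- **Discrete model.** $L^k_s=\sum_{j\le s}l^k_j$, where the $l^k_j$ are the LLRs of i.i.d. observations and are not identically zero. As in [4], $|l^k_j|\le\phi<\infty$.

The information gathered by local time $s$ is $Q^k_i(s)=|\mathsf E_i[L^k_s]|$. We use three classical facts:

- Wald's identity: $\mathsf E_1[L^k_\tau]=\mathsf E_1[Q^k_1(\tau)]$ for integrable stopping times $\tau$.
- Change of measure: $d\mathsf P_0=e^{-L^k_\tau}d\mathsf P_1$ on $\mathcal F^k_\tau\cap\{\tau<\infty\}$.
- Ville's inequality: $\mathsf P_0(\sup_sL^k_s\ge x)\le e^{-x}$.

### B. Schemes and Error Probabilities

In a scheme $\Pi$, SU $k$ samples at stopping times $\tau^k_1,\tau^k_2,\dots$, which increase strictly while finite and tend to infinity. At each one it sends a finite binary string, of unrestricted length, that may depend on its whole past. The string may contain a local time stamp.

The *view* of the FC is the ordered list of messages received, together with their senders. After each arrival, the FC decides as a deterministic function of its view whether to stop, and which hypothesis to select. A scheme is *open-ended* if it never selects $\mathsf H_0$, so that it monitors the band until it detects the primary user.

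Each link preserves order but may delay messages arbitrarily. An *interleaving* is any view obtained by merging initial segments of the $K$ message streams. We define
$$\alpha(\Pi)=\mathsf P_0(\text{the FC selects }\mathsf H_1\text{ on some interleaving}),\tag{1}$$
and $\beta(\Pi)$ symmetrically. These are the worst error probabilities over all delays, including delays that depend on the traffic.

*Remark.* Arrival order matters even without delays. Suppose that in the scheme of [4], with local thresholds $\pm\Delta$, the SUs are identical and $\mathsf P_0(l\ge\Delta)>0=\mathsf P_0(l\le-\Delta)$. All messages sent at time 1 are then positive. For large $K$, any fixed upper threshold $\hat A$ is crossed with probability near one. So the false alarm bound $e^{-\hat A}$ in Appendix B of the arXiv version of [4] does not hold in general. We use no result from [4].

### C. Delay and Communication

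The SUs gather information at unknown speeds, for instance because of fading, duty cycling or clock drift. A *schedule* is a vector of continuous nondecreasing clocks $s_k(t)$ with $\sum_ks_k(t)=t$. This normalization only fixes a time axis, which no node observes.

A schedule may depend on the past but not on the future. Formally, it is an optional increasing path [15]: the event $\{s_k(t)\le r_k\text{ for all }k\}$ belongs to $\bigvee_k\mathcal F^k_{r_k}$.

No scheme can be fast if its messages are withheld, so we measure delay under prompt delivery. A message generated by SU $k$ at local time $\tau$ arrives at time $\inf\{t:s_k(t)>\tau\}$, with ties ordered by index. Delivery is thus immediate unless the SU is halted at that very instant.

Let $\mathcal T$ be the time at which the FC stops, and $\mathcal N$ the number of messages it reads. Taking suprema over schedules, define
$$D_i(\Pi)=\sup\mathsf E_i\Big[\sum_kQ^k_i\big(s_k(\mathcal T)\big)\Big],\qquad M_i(\Pi)=\sup\mathsf E_i[\mathcal N].\tag{2}$$
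The first expectation is the Kullback–Leibler criterion of [3], and equals $\mathsf E_i[\mathcal T]$ in the continuous model. There the centralized SPRT with error probabilities $e^{-\ell}$ has delay $\ell+o(1)$ under every schedule.

An open-ended scheme has *hard budget* $n$ if $\mathsf P_1(\mathcal N\le n)=1$ under every schedule. It has *average budget* $m$ if $M_1(\Pi)\le m$.

## III. Decentralized Sensing via Level-triggered Sampling

### A. Sampling at Each SU

Fix $\Delta>0$ with $\Delta\ge\phi$. For $j=1,2,\dots$, SU $k$ sends $+1$ the first time that $L^k_s\ge j\Delta$, and $-1$ the first time that $L^k_s\le-j\Delta$.

This differs from the sampler of [4] in two ways. The levels are fixed, so overshoots do not accumulate. Also, only new extremes are reported, so no message retracts an earlier one.

### B. The Counting Test

The FC selects $\mathsf H_1$ upon its $n$th positive bit or $\mathsf H_0$ upon its $n$th negative bit, whichever comes first. We denote this scheme by $\mathcal C(\Delta,n)$. Its open-ended version $\mathcal C^+(\Delta,n)$ omits the negative bits and has hard budget $n$.

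With $N=n+K-1$, define for $a\ge0$
$$V_K(a,n)=e^{-a}\sum_{j=0}^{K-1}\binom Nj\big(e^{a/N}-1\big)^j,\qquad V_K(a,\infty)=e^{-a}\sum_{j=0}^{K-1}\frac{a^j}{j!}.\tag{3}$$
The first expression is the probability of at most $K-1$ failures in $N$ trials with success probability $e^{-a/N}$. The second is its limit as $n\to\infty$. For $n\ge1$, $V_K(\cdot,n)$ decreases strictly from 1 to 0. Let $A_K(\alpha,n)$ be the solution $a$ of $V_K(a,n)=\alpha$.

**Lemma 1.** *Let $a=N\Delta$. The scheme $\mathcal C(\Delta,n)$ has both error probabilities at most $V_K(a,n)$, and*
$$D_i\le a+K\phi,\qquad M_i\le n+K/\Delta,\qquad i=0,1.$$
*The bounds on the false alarm probability and on $D_1$ also hold for $\mathcal C^+(\Delta,n)$.*

*Proof.* Let $G_k$ be the number of positive bits that SU $k$ ever sends. The $G_k$ are independent, and $\mathsf P_0(G_k\ge j)\le e^{-j\Delta}$. A false alarm on any interleaving requires $\sum_kG_k\ge n$. Its probability is therefore at most that of $n$ successes before $K$ failures, in trials with success probability $e^{-\Delta}$. This is $V_K(a,n)$.

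For $t\le\mathcal T$, let $d_k$ count the positive bits from SU $k$ that arrived strictly before $t$. Then $\sum_kd_k\le n-1$, and $L^k_s<(d_k+1)\Delta$ for all $s<s_k(t)$. Hence
$$\sum_kL^k_{s_k(t)}\le N\Delta+K\phi.$$
Wald's identity at $t\wedge\mathcal T$ and monotone convergence give the bound on $D_1$.

Under $\mathsf H_1$, each SU sends on average at most $\sum_{j\ge1}e^{-j\Delta}\le1/\Delta$ negative bits, which bounds $M_1$. The remaining claims follow by symmetry. ∎

## IV. Performance Analysis

Throughout, $\alpha\in(0,1)$ and $\ell=|\log\alpha|$. In asymptotic statements $K\ge2$ is fixed and $\alpha\to0$. We use the levels of optimality of [3], [4], with the best asynchronous scheme as the benchmark.

**Definition 1.** Let $D_i^*(\alpha,m)$ be the infimum of $D_i(\Pi)$ over the schemes with $\alpha(\Pi),\beta(\Pi)\le\alpha$ and $M_0(\Pi),M_1(\Pi)\le m$. A family of such schemes is *order-2 minimax* if $D_i-D_i^*=O(1)$ for $i=0,1$. It is *order-3 minimax* if both differences are $o(1)$.

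### A. Analysis of Open-ended and Two-sided Tests

Our main result is the exact solution of the open-ended problem.

**Theorem 1.** *Let $K\ge1$ and $n\in\{1,2,\dots,\infty\}$. In both models, every open-ended scheme with $\alpha(\Pi)\le\alpha$ and hard budget $n$ satisfies*
$$D_1(\Pi)\ge A_K(\alpha,n).$$
*In the continuous model with $n<\infty$, equality holds for $\mathcal C^+(\Delta,n)$ with*
$$\Delta=\frac{A_K(\alpha,n)}{n+K-1}.$$
*As $n\to\infty$, the delays of these schemes converge to $A_K(\alpha,\infty)$.*

*Proof.* See Appendix A. ∎

In the continuous model, therefore, nothing is gained from longer messages, time stamps, unequal levels or randomized sampling. In particular, sampling uniformly in time cannot beat the one-bit scheme with any number of bits. This is a minimax counterpart of a simulation finding in [4].

The mechanism is easiest to see for $K=2$. The schedule may halt SU 1 just as it is about to report. To guarantee delay $a$, the FC must therefore credit SU 1 in advance with the evidence of its next message. Under $\mathsf H_0$, the network can choose in hindsight where to exploit this credit. A gap of $\delta$ nats between consecutive messages then adds $e^{-a}(e^\delta-1)$ to the false alarm probability, and convexity favors equal gaps.

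For average budgets, let
$$\psi(x)=\log\frac{e^x-1}{x}=\log\int_0^1e^{xu}\,du.$$
This function is convex, increasing and 1-Lipschitz, with $\psi(0)=0$. Define
$$B_K(\ell,m)=\ell+(K-1)\big[\log\ell+\psi(\ell/m)\big]-\log(K-1)!.\tag{4}$$

**Theorem 2.** *Let $K\ge1$ and $1\le m\le\infty$. In both models, every open-ended scheme with $\alpha(\Pi)\le\alpha$ and average budget $m$ satisfies $D_1(\Pi)\ge B_K(\ell,m)$.*

*Proof.* See Appendix A. ∎

This nonasymptotic bound is sharp enough to determine the two-sided optimum.

**Theorem 3.** *In both models, uniformly in $1\le m\le\infty$,*
$$D_i^*(\alpha,m)\ge B_K(\ell,m)-o(1),\qquad i=0,1.$$
*If $m\to\infty$, there is a counting test that meets the constraints of Definition 1 and satisfies*
$$D_i\le B_K(\ell,m)+(2K-1)\phi+O(\ell/m^2)+o(1),\qquad i=0,1.$$
*Consequently, when $m/\sqrt\ell\to\infty$, the counting test is order-3 minimax in the continuous model and order-2 minimax in the discrete model.*

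*Proof.* See Appendix B. ∎

### B. Comparisons

By (4), the excess over the centralized SPRT has two parts, $(K-1)\psi(\ell/m)$ and $(K-1)\log\ell$. The next two results show that each survives a substantial weakening of the model.

First we remove the message delays and keep only the unknown clocks.

**Theorem 4.** *In both models, suppose an open-ended scheme has average budget $m<\infty$, and has false alarm probability at most $\alpha$ under every schedule with prompt delivery. Then*
$$D_1(\Pi)\ge\ell+(K-1)\ell/m.$$
*The same bound holds up to $o(1)$ for a two-sided scheme with $M_1\le m$ whose error probabilities are at most $\alpha$ in this weaker sense.*

*Proof.* See Appendix C. ∎

If $m\to\infty$ and $m=o(\ell/\log\ell)$, the counting test has excess delay $(1+o(1))(K-1)\ell/m$. Its excess is thus asymptotically minimal even on links with no delay. Theorem 4 also shows that a bounded excess over the SPRT requires $\Omega(\ell)$ messages when the clocks are unknown. This is the order used in [3], [4].

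Next we keep the message delays and restrict the clocks to constant speeds. For a probability vector $u$, let $D(u)=\mathsf E_1[\mathcal T]$ under the schedule $s_k(t)=u_kt$. Let $du$ denote the uniform distribution on the simplex.

**Theorem 5.** *In the continuous model, every scheme with $\alpha(\Pi),\beta(\Pi)\le\alpha$ satisfies*
$$\int e^{\ell-D(u)}\,du\le C_K\Big(\frac{\log\ell}{\ell}\Big)^{K-1}$$
*for all sufficiently large $\ell$, where $C_K$ depends only on $K$. Hence*
$$D(u)\ge\ell+(K-1)\log\ell-K\log\log\ell$$
*outside a set of speed vectors of measure $O(1/\log\ell)$.*

*Proof.* See Appendix C. ∎

The logarithmic term is therefore paid at most constant speed vectors. No scheme that tolerates arbitrary arrival orders can stay within a constant of the SPRT at all of them.

## V. Numerical Results

The table lists the exact minimax delay $A_2(10^{-6},n)$ for two SUs, computed from (3). The centralized open-ended SPRT needs $13.82$ nats.

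| Messages $n$ | 1 | 4 | 16 | $\infty$ |
|---|---|---|---|---|
| Optimal $\Delta$ | 14.51 | 3.85 | 1.01 | $\to0$ |
| Minimax delay (nats) | 29.02 | 19.26 | 17.25 | 16.69 |

With sixteen one-bit messages, the delay is within $0.6$ nats of the best value under unlimited communication. The remaining $2.87$ nats are the cost of asynchrony.

## VI. Conclusion

We have shown that uniform level-triggered sampling with a counting FC solves the joint sampling and detection problem for asynchronous networks. The solution is exact for open-ended tests in continuous time. For two-sided tests with $m\gg\sqrt\ell$, it is order-3 minimax in continuous time and order-2 minimax in discrete time, always with one bit per message. The exact two-sided optimum, and the optimum under a known bound on the message delays, remain open.

## Appendix A

We prove Theorems 1 and 2 by induction on $K$, for a larger class of open-ended schemes.

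In a *chain*, the SUs speak in the order $1,\dots,K$, and the sampling rule of each may depend on the view left by its predecessors. Its false alarm probability is the $\mathsf P_0$-probability that the FC stops for some choice of the numbers of messages taken from the successive SUs.

The delay and budget of a chain are computed over *relay schedules* only. In a relay schedule, SU 1 runs alone up to a possibly infinite stopping time and is then halted for good. The other SUs follow a relay schedule chosen according to the view. The last SU is never halted.

Every open-ended scheme defines a chain whose false alarm probability, delay and budget are no larger. It is therefore enough to prove the lower bounds for chains.

Fix a chain with delay $a<\infty$ and false alarm probability $\alpha(\Pi)<1$. Let $\tau_j$ be the sampling times of SU 1, let $v_j$ be its first $j$ messages, and let $J^*$ be the first $j$ such that the FC stops on $v_j$. Never halting SU 1 is a relay schedule, so $\mathsf E_1[\tau_{J^*}]<\infty$. Put $S_j=L^1_{\tau_j}$ and $\mathcal G_j=\mathcal F^1_{\tau_{j\wedge J^*}}$, with $\mathcal G_0$ trivial.

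If $K=1$, Jensen's inequality and Wald's identity give
$$\alpha(\Pi)=\mathsf E_1[e^{-S_{J^*}}]\ge e^{-a}.\tag{5}$$
This is the base case of both lower bounds.

Now let $K\ge2$. For $j<J^*$, the view $v_j$ leaves a *residual chain* for SUs $2,\dots,K$. Denote its false alarm probability, delay and worst average message count by $\pi_j$, $c_j$ and $\nu_j$. Set
$$\pi_{J^*}=1,\qquad\nu_{J^*}=0,\qquad p_j=\max_{i\le j\wedge J^*}\pi_i.$$
We first record what the three performance measures imply for these sequences.

**False alarm.** Given all the data of SU 1, the conditional false alarm probability is at least $\pi_j$ for every view $v_j$, $j\le J^*$, that SU 1 produces. Thus $\alpha(\Pi)\ge\mathsf E_0[\sup_jp_j]$. Telescoping, and changing measure at each $\tau_j$, we get
$$\alpha(\Pi)\ge p_0+Y_0,\qquad Y_j:=\mathsf E_1\Big[\sum_{j<i\le J^*}e^{-S_i}(p_i-p_{i-1})\,\Big|\,\mathcal G_j\Big].\tag{6}$$

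**Delay.** Let $J$ be a $\{\mathcal G_j\}$-stopping time with $1\le J\le J^*$. Halting SU 1 at $\tau_J$ leaves the FC with the view $v_{J-1}$. There are countably many views, so we may continue from each with a nearly worst schedule for its residual chain. Independence and Wald's identity give
$$\mathsf E_1[S_J+c_{J-1}]\le a.\tag{7}$$
In particular $c_0<\infty$. So SU 2 alone ends the test $\mathsf P_1$-a.s., and hence $p_0>0$.

On $\{j<J^*\}$ define
$$U_j=\operatorname*{ess\,sup}_{j<J\le J^*}\mathsf E_1[S_J+c_{J-1}\mid\mathcal G_j],\qquad Z_{j+1}=\max\{S_{j+1}+c_j,\;U_{j+1}\},$$
with $U_{J^*}=-\infty$. The rewards are bounded below by the integrable variable $\inf_sL^1_s$. By (7) and the dynamic programming equation of optimal stopping [16],
$$U_0\le a,\qquad U_j=\mathsf E_1[Z_{j+1}\mid\mathcal G_j].\tag{8}$$

**Budget.** For a hard budget $r$, put $R_j=R'_{j+1}=r-j$. For an average budget $r<\infty$, put
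$$R_j=\operatorname*{ess\,sup}_{j<J\le J^*+1}\mathsf E_1[J-1-j+\nu_{J-1}\mid\mathcal G_j],\qquad R'_{j+1}=\max\{\nu_j,\;1+R_{j+1}\}.$$
Here $J=J^*+1$ means that SU 1 is never halted. In both cases, the same halting argument and dynamic programming equation give, on $\{j<J^*\}$,
$$R_0\le r,\qquad1\le R_j=\mathsf E_1[R'_{j+1}\mid\mathcal G_j],\qquad0\le R_{j+1}\le R'_{j+1}-1.\tag{9}$$
Moreover, the residual chain after $v_j$ meets the budget $R'_{j+1}$.

In the next lemma, $\mathcal R$ is $\{1,\dots,n\}$ or $\{\infty\}$ for hard budgets, and $[1,\infty)$ for average budgets.

**Lemma 2.** *Let $A(p,r)$ and $W(p,r)>0$ be defined on $(0,1)\times\mathcal R$, and set $W(1,\cdot)=0$. Assume the following.*

*(a) Every chain for SUs $2,\dots,K$ with false alarm probability at most $p$ and budget $r$ has delay at least $A(p,r)$. Also, $A$ is bounded above on $[\epsilon,1)\times\mathcal R$ for each $\epsilon>0$.*

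*(b) If $p\le p'\le1$, and either $p'=1$ or $r-1\in\mathcal R$, then*
$$W(p,r)\le e^{A(p,r)}(p'-p)+W(p',r-1).$$

*(c) For average budgets, $\log W(p,\cdot)$ is convex and nonincreasing.*

*If the chain has budget $r\in\mathcal R$, then*
$$\alpha(\Pi)\ge p_0+e^{-a}W(p_0,r).\tag{10}$$

*Proof.* On $\{p_j<1\}$, which is contained in $\{j<J^*\}$, define
$$\xi_j=\big[\log W(p_j,R_j)-U_j-\log Y_j\big]^+.$$
Set $\xi_j=0$ elsewhere. By (6), (8), (9) and (c), it suffices to prove that $\xi_0=0$.

We first show that $\xi_j$ is bounded. Since $e^{-S_i}$ is a $\mathsf P_1$-supermartingale and $p_{J^*}=1$,
$$Y_j\ge(1-p_j)\,\mathsf E_1[e^{-S_{J^*}}\mid\mathcal G_j]\ge(1-p_j)e^{-U_j}.$$
Condition (b) with $p'=1$ gives $W(p_j,R_j)\le e^{A(p_j,R_j)}(1-p_j)$. Hence $\xi_j\le A(p_j,R_j)^+$, which is bounded because $p_j\ge p_0>0$.

Next we show that $\xi_j$ is a submartingale. On $\{p_j<1\}$, the definitions of $Z_{j+1}$ and $\xi_{j+1}$ give
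$$e^{-S_{j+1}}(p_{j+1}-p_j)+Y_{j+1}\ge e^{-Z_{j+1}-\xi_{j+1}}\big[e^{c_j}(p_{j+1}-p_j)+W(p_{j+1},R_{j+1})\big].$$
By (a), $c_j\ge A(p_j,R'_{j+1})$. By (9) and (c), $W(p_{j+1},R_{j+1})\ge W(p_{j+1},R'_{j+1}-1)$, with equality for hard budgets. If $p_{j+1}<1$, then $R'_{j+1}-1\ge R_{j+1}\ge1$. So (b) applies, and the bracket is at least $W(p_j,R'_{j+1})$.

The left side has conditional expectation $Y_j$ given $\mathcal G_j$. Jensen's inequality, with (8), (9) and (c), now yields
$$\log Y_j\ge-U_j-\mathsf E_1[\xi_{j+1}\mid\mathcal G_j]+\log W(p_j,R_j).$$
For hard budgets (c) is not needed here, since $R'_{j+1}=R_j$. It follows that $\xi_j\le\mathsf E_1[\xi_{j+1}\mid\mathcal G_j]$.

This bounded nonnegative submartingale vanishes from the a.s. finite time $J^*$ on. Hence $\xi_0=0$. ∎

**Proof of Theorem 1.** Take $A=A_{K-1}$, so that (a) holds by induction, and let
$$W(p,r)=\sup_{y\ge0}e^y\big[V_K(y,r)-p\big].$$
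Taking $y=0$ shows that $W(p,r)>0$ for $p<1$. For finite $r$, put $N=r+K-1$ and $b=A_{K-1}(p,r)$. Differentiating (3) gives
$$\frac{d}{dy}\Big(e^y\big[V_K(y,r)-p\big]\Big)=e^y\Big[V_{K-1}\Big(\frac{N-1}{N}\,y,\;r\Big)-p\Big].$$
So the supremum is attained at $y=bN/(N-1)$. At this point let $x=e^{y/N}-1$, so that $e^y=(1+x)e^b$. Pascal's rule gives
$$e^yV_K(y,r)=e^bV_K(b,r-1)+x\,e^bV_{K-1}(b,r),$$
where $V_K(\cdot,0)=1$. Since $V_{K-1}(b,r)=p$, we obtain
$$W(p,r)=e^b\big[V_K(b,r-1)-p\big].\tag{11}$$
For $r=\infty$ the derivative is $e^y[V_{K-1}(y,\infty)-p]$, so (11) holds again with $b=A_{K-1}(p,\infty)$.

From (11),
$$W(p,r)=e^b(p'-p)+e^b\big[V_K(b,r-1)-p'\big]\le e^b(p'-p)+W(p',r-1),$$
which is (b). Now (10), with $y=a$ in the definition of $W$, gives
$$\alpha\ge p_0+\big[V_K(a,n)-p_0\big]=V_K(a,n).$$
Therefore $a\ge A_K(\alpha,n)$. Lemma 1 with $\phi=0$ gives attainment. The last claim follows from $V_K(a,n)\to V_K(a,\infty)$. ∎

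**Proof of Theorem 2.** For $m=\infty$, Theorem 1 gives both $a\ge\ell$ and $\alpha\ge e^{-a}a^{K-1}/(K-1)!$, and the claim follows.

For $m<\infty$, let $z(x,r)=r(e^{x/r}-1)=xe^{\psi(x/r)}$. Writing $x=|\log p|$, take
$$A(p,r)=B_{K-1}(x,r),\qquad W(p,r)=\frac{z(x,r)^{K-1}}{(K-1)!}.$$
Condition (a) holds by induction. Condition (c) holds because $\psi$ is convex and increasing, while $x/r$ is convex and decreasing in $r$.

To check (b), write $p'=pe^\delta$, $z=z(x,r)$ and $z'=z(x-\delta,r-1)$, with $z'=0$ if $p'=1$. Convexity of the exponential gives $z\le z'+e^\delta-1$. Hence
$$\frac{z^{K-1}-z'^{\,K-1}}{(K-1)!}\le\frac{z^{K-2}}{(K-2)!}\,(e^\delta-1)=e^{A(p,r)}(p'-p).$$
Since $p_0\le\alpha$, (10) gives $\alpha\ge e^{-a}W(\alpha,m)$. This is the inequality $a\ge B_K(\ell,m)$. ∎

## Appendix B

**Proof of Theorem 3, lower bound.** By symmetry we may take $i=1$. We convert a two-sided scheme $\Pi$ into a chain $\Pi'$.

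The chain follows $\Pi$ and stops if $\Pi$ selects $\mathsf H_1$. If $\Pi$ selects $\mathsf H_0$, the active SU and its successors know this from the view. Each of them then sends just one more message, at the first later integer local time at which its LLR is at least $2\ell$. The FC stops on that message.

By Ville's inequality, the false alarm probability of $\Pi'$ is at most $\alpha+K\alpha^2$. Under any relay schedule, the event that $\Pi$ selects $\mathsf H_0$ has $\mathsf P_1$-probability at most $\alpha$. So $\Pi'$ has average budget $m+\alpha$.

On that event, the extra local time used by SU $k$ is at most $\rho_k+1$, where $\rho_k=\sup\{s:L^k_s<2\ell\}$. The maximal inequality for the supermartingale $e^{-L^k_s/2}$ gives $\mathsf P_1(\rho_k>s)\le e^{\ell-c\lfloor s\rfloor}$ for some $c>0$. Thus $\mathsf E_1[\rho_k^2]=O(\ell^2)$. By the Cauchy–Schwarz inequality, the extra delay is $O(\ell\sqrt\alpha)$.

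Theorem 2 was proved for chains, so
$$D_1(\Pi)\ge B_K(\ell-K\alpha,\,m+\alpha)-O(\ell\sqrt\alpha)=B_K(\ell,m)-o(1).$$
The last step is uniform in $m\ge1$ because $\psi$ is 1-Lipschitz.

**Upper bound.** In the continuous model, replace $m$ by $\min\{m,\ell^2\}$, which changes $B_K$ by $o(1)$. In the discrete model, replace $m$ by $\min\{m,\ell/\phi\}$, which changes $B_K$ by at most $(K-1)\phi$. Choose
$$n=\Big\lfloor\frac{m}{1+K/\ell}\Big\rfloor,\qquad N=n+K-1,\qquad a=A_K(\alpha,n),\qquad\Delta=\frac aN.$$
Since $\alpha=V_K(a,n)\ge e^{-n\Delta}$, we have $\Delta\ge\ell/n\ge\phi$ and $a\ge\ell$. By Lemma 1, $\mathcal C(\Delta,n)$ meets the error constraints, $M_i\le n(1+K/\ell)\le m$, and $D_i\le a+K\phi$.

It remains to bound $a$. Let $z=N(e^\Delta-1)=ae^{\psi(\Delta)}$, so that $z\ge\ell$. By (3), $\alpha\le e^{-a}\sum_{j<K}z^j/j!$, and therefore
$$a\le\ell+(K-1)\big[\log a+\psi(\Delta)\big]-\log(K-1)!+O(1/\ell).\tag{12}$$
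As $\psi(\Delta)\le a/N$ and $N\to\infty$, this first gives $a=\ell+O(\log\ell+\ell/m)$. Hence $\log a=\log\ell+o(1)$. Using $m-n=O(1+m/\ell)$, we also get
$$\Delta\le\frac\ell m+O\Big(\frac{\log\ell}m+\frac\ell{m^2}\Big)=\frac\ell m+O\Big(\frac\ell{m^2}\Big)+o(1),$$
where we used $(\log\ell)/m\le\ell/m^2+(\log\ell)^2/\ell$. Substituting in (12) yields $a\le B_K(\ell,m)+O(\ell/m^2)+o(1)$. ∎

## Appendix C

**Proof of Theorem 4.** We again use induction on $K$ for chains. The false alarm probability of a chain now means the supremum of $\mathsf P_0(\text{the FC stops})$ over relay schedules, and $\pi_j$ is redefined accordingly. The base case is (5), and (7) and (9) are unchanged.

Let $x_j=|\log p_j|$. Halting SU 1 at time zero shows that $x_0\ge\ell$, and $x_0<\infty$ as before. For $j\ge1$ put $H_j=x_{j-1}/R'_j$, and let
$$J=\min\{j\ge1:\;x_{j-1}-x_j\ge H_j\}.$$
Then $J\le J^*$, because $x_{J^*}=0$ and $R'_j\ge1$.

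For $1\le j<J$ we have $x_j>x_{j-1}(1-1/R'_j)\ge0$. By Jensen's inequality and (9),
$$\mathsf E_1[H_{j+1}\mid\mathcal G_j]\ge\frac{x_j}{R_j}\ge\frac{x_j}{R'_j-1}\ge H_j.$$
So $H_{j\wedge J}$ is a submartingale bounded by $x_0$, and $\mathsf E_1[H_J]\ge\mathsf E_1[H_1]\ge\ell/m$.

Since $x_J<x_{J-1}$, we have $\pi_J=e^{-x_J}$. Halting SU 1 at $\min\{\tau_J+1,\tau_{J+1}\}$ delivers exactly $J$ messages. Continuing with a schedule that nearly maximizes the false alarm probability gives $\alpha\ge\mathsf E_1[e^{-S_J-x_J}]$. By Jensen's inequality, $\mathsf E_1[S_J+x_J]\ge\ell$.

The induction hypothesis and the definition of $J$ give
$$c_{J-1}\ge x_{J-1}+(K-2)H_J\ge x_J+(K-1)H_J.$$
Inserting this in (7) yields $a\ge\ell+(K-1)\ell/m$. The two-sided statement follows from the conversion in Appendix B. ∎

**Proof of Theorem 5.** Let $h=200\log\ell$, and let $\mathcal T_u$ be the stopping time under speeds $u$ in the interior of the simplex. Under $\mathsf P_0$, each $L^k$ attains its overall maximum at a unique finite time $\sigma_k$. Let $F_u$ be the event that the FC selects $\mathsf H_1$ at a time $\mathcal T_u\ge\ell/2$ and that $|\sigma_k-u_k\mathcal T_u|\le h$ for all $k$.

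On $F_u$ we have $|\sum_k\sigma_k-\mathcal T_u|\le Kh$. For large $\ell$, each $u_k$ is then within $4(K+1)h/\ell$ of $\sigma_k/\sum_i\sigma_i$, which does not depend on $u$. Every $F_u$ is also contained in the event in (1). By Fubini's theorem,
$$\int\mathsf P_0(F_u)\,du\le C\alpha\,(h/\ell)^{K-1},\tag{13}$$
where $C$ depends only on $K$.

We now bound $\mathsf P_0(F_u)$ from below when $D(u)\le2\ell$. Write $L_t=\sum_kL^k_{u_kt}$. Let $G_u$ be the event that the FC selects $\mathsf H_1$, that $\ell/2\le\mathcal T_u\le\ell^4$, and that each $L^k$ attains its maximum over $[0,u_k\mathcal T_u]$ within $h$ of the right endpoint. Under $\mathsf P_1$, the ways in which $G_u$ can fail are bounded as follows.

- The FC selects $\mathsf H_0$ with probability at most $\alpha$.
- By Markov's inequality, $\mathsf P_1(\mathcal T_u>\ell^4)\le2\ell^{-3}$.
- The FC selects $\mathsf H_1$ before time $\ell/2$ with probability at most $\mathsf P_1(\sup_{t\le\ell/2}L_t>3\ell/4)+e^{3\ell/4}\alpha$. This is exponentially small in $\ell$.
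- If $\mathcal T_u\le\ell^4$ and the last condition fails, then $L^k_{s+h}\le L^k_s$ for some $k$ and $s\le\ell^4$. A union bound over unit intervals and the Gaussian maximal inequality bound this probability by $2K(\ell^4+1)e^{-h^2/(16(h+1))}$.

Hence $\mathsf P_1(G_u)=1-O(\ell^{-3})$.

Wald's identity gives $\mathsf E_1[L_{\mathcal T_u}]=D(u)$, and the negative part satisfies $\mathsf E_1[L_{\mathcal T_u}^-]\le\mathsf E_1[e^{-L_{\mathcal T_u}}]\le1$. So $\mathsf E_1[L_{\mathcal T_u}\mid G_u]\le D(u)+2$ for large $\ell$. A change of measure and Jensen's inequality then give
$$\mathsf P_0(G_u)\ge\tfrac12e^{-D(u)-2}.$$

Under $\mathsf P_0$, the continuations of the $L^k$ after $\mathcal T_u$ are Brownian motions with negative drift, independent of the past. For large $\ell$, with probability at least $1/2$ they all attain their maxima within local time $h$. Therefore
$$\mathsf P_0(F_u)\ge\tfrac14e^{-D(u)-2}.$$
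Together with (13), this proves the integral bound, since the vectors with $D(u)>2\ell$ contribute at most $e^{-\ell}$. The last claim follows from Markov's inequality. ∎
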